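\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Convergence Proof for\\
Robust Matrix Factorization with Nonconvex Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RMFNL algorithm of Yao and Kwok factorizes a partially observed matrix under
a nonconvex, nonsmooth loss. Its main guarantee is that all limit points of the
iterates are critical. Existing arguments obtain this through a convex surrogate,
which has to be related both to the objective and to the dual problem that the
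algorithm solves. In this paper, we give a proof that does not use the surrogate.
Up to a constant, the function minimized in each iteration is a sum of
nonnegative terms that can all vanish only at a critical point. One calculation
shows that the objective drops by at least this sum, and the theorem follows by
telescoping. Only ordinary calculus is needed. We also correct three misprints in
the formulas defining the algorithm, and show that each correction is necessary.
\end{abstract}

\section{Introduction}

Robust matrix factorization (RMF) fits a low-rank product $UV^\top$ to data with
missing entries and outliers. For the $\ell_1$-loss, Lin et al.~\cite{lin}
developed a solver based on majorization minimization (MM). Yao and
Kwok~\cite{yao} extended it to concave functions of the absolute residuals. Their
algorithm, RMFNL, solves each subproblem in the dual, which has one variable per
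observed entry. Their main theorem \cite[Theorem~3.6]{yao} says that every limit
point of the iterates is Clarke critical.

However, the proof has many stages. It constructs a surrogate, derives its dual,
bounds the iterates and the weights, and establishes sufficient decrease. It then
computes and matches two subdifferentials, and passes to the limit in them. The
shortest alternative known to us is to specialize the MM analysis of Razaviyayn
et al.~\cite{raz}. This removes several stages, but still requires the surrogate,
its duality theory, and a comparison of nonsmooth directional derivatives.

In this paper, we work directly with the quadratic program solved by RMFNL. Its
optimal value, after a constant is added, is both a lower bound on the progress
of the iteration and a residual for the first-order conditions. The proof
consists of these two facts and a telescoping sum. It uses no lemma of~\cite{yao}
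and no result from duality theory or nonsmooth analysis. It covers all losses
allowed in~\cite{yao} and all regularization parameters $\lambda\ge0$, and it
also gives an $O(1/K)$ bound on the residual.

\medskip\noindent
{\bf Notation.}
The rows of $U,V,\bar U,\bar V$, written as column vectors, are
$u_i,v_j,\bar u_i,\bar v_j$. We abbreviate the pair $(U,V)$ by $Z$. The norm
$\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and
$\|Z\|^2=\|U\|^2+\|V\|^2$. Critical points are defined in
Appendix~\ref{app:clarke}.

\section{Related Work}

\subsection{Majorization Minimization}
\label{sec:mm}

An MM method repeatedly minimizes an upper bound that touches the objective at
the current iterate. Razaviyayn et al.~\cite[Theorem~1]{raz} showed that its limit
points are stationary, provided that the bound is jointly continuous in its
argument and the touching point, and has the same directional derivatives as the
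objective at that point. Xu et al.~\cite{xu} studied relaxed conditions and
applied them to the $\ell_1$-loss. Drusvyatskiy et al.~\cite{dil} treated general
Taylor-like models, using two-sided error bounds and Ekeland's variational
principle. All of these analyses concern the primal subproblem.

The idea used here is older. In the Pshenichnyi--Pironneau--Polak method for
minimax problems \cite[Chapter~2]{polak} and in bundle methods~\cite{kiwiel}, the
dual value of the direction-finding problem is a weighted sum of gaps plus a
squared gradient norm, and serves as a measure of optimality. Our contribution is
to show that the corresponding quantity for RMFNL bounds the decrease at the full
step, and that this replaces the analysis of the surrogate.

\subsection{Robust Matrix Factorization with Nonconvex Loss (RMFNL)}
\label{sec:rmfnl}

Let $M\in\R^{m\times n}$ be the data, $W\in\{0,1\}^{m\times n}$ the observation
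mask, $\Omega=\{(i,j):W_{ij}=1\}$, and $\lambda\ge0$. The problem is to minimize
\begin{equation}\label{eq:H}
H(Z)\equiv\sum_{(i,j)\in\Omega}\phi\big(|M_{ij}-u_i^\top v_j|\big)
+\frac\lambda2\|Z\|^2
\end{equation}
over $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$. The hypotheses are those
of~\cite{yao}.

\begin{assumption}\label{ass:phi}
The loss $\phi:[0,\infty)\to\R$ is a strictly increasing concave function of
class $C^1$.
\end{assumption}

\begin{assumption}\label{ass:W}
Each row and each column of $M$ contains an observed entry.
\end{assumption}

At a point $Z$, define the residuals, the weights and their shifted sums by
\[
R_{ij}=M_{ij}-u_i^\top v_j,\qquad
w_{ij}=W_{ij}\,\phi'(|R_{ij}|),\qquad
a_i=\lambda+\sum_j w_{ij},\qquad
b_j=\lambda+\sum_i w_{ij}.
\]
As $\phi'(\alpha)\ge\phi(\alpha+1)-\phi(\alpha)>0$, the weights are positive on
$\Omega$, and so $a_i,b_j>0$. Each matrix $S$ in the cube
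$\C=\{S\in\R^{m\times n}:|S_{ij}|\le W_{ij}\}$ determines the increments
\begin{equation}\label{eq:step}
\bar u_i=\frac1{a_i}\Big(\sum_j w_{ij}S_{ij}v_j-\lambda u_i\Big),\qquad
\bar v_j=\frac1{b_j}\Big(\sum_i w_{ij}S_{ij}u_i-\lambda v_j\Big).
\end{equation}
RMFNL (Algorithm~\ref{alg}) selects $S$ by solving the quadratic program
\begin{equation}\label{eq:qp}
\min_{S\in\C}\;
\frac12\sum_i a_i\|\bar u_i\|^2+\frac12\sum_j b_j\|\bar v_j\|^2
-\sum_{i,j}w_{ij}S_{ij}R_{ij}.
\end{equation}
In the notation of \cite[Proposition~3.4]{yao}, the vector $x$ has entries
$w_{ij}S_{ij}$, and the diagonal matrices $A_r^k$ and $A_c^k$ have entries $1/a_i$
and $1/b_j$.

\begin{algorithm}[ht]
\caption{RMFNL \cite{yao}.}
\label{alg}
\begin{algorithmic}[1]
\STATE choose any $Z^1=(U^1,V^1)$;
\FOR{$k=1,2,\dots$}
\STATE let $S^k$ be any solution of \eqref{eq:qp} at $Z^k$;
\STATE $Z^{k+1}=Z^k+(\bar U,\bar V)$, with $(\bar U,\bar V)$ given by
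\eqref{eq:step} at $(Z^k,S^k)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:misprints}
The formulas above correct three misprints in
\cite[Corollary~3.2 and Proposition~3.4]{yao}. There,
(a) $\phi$ is linearized at $|u_i^\top v_j|$ instead of $|R_{ij}|$;
(b) the entries of $x$ are bounded by $1/w_{ij}$ instead of $w_{ij}$; and
(c) the last sum in \eqref{eq:qp} contains $M_{ij}$ instead of $R_{ij}$.
Section~\ref{sec:check} shows that the corrected formulas give the MM step
intended in~\cite{yao}, and that the theorem is false if any misprint is kept.
\end{remark}

\section{Proposed Proof}
\label{sec:main}

Assumptions~\ref{ass:phi} and~\ref{ass:W} are in force from now on. All proofs
are in Appendix~\ref{app:proofs}.

\subsection{Reading the Subproblem as a Residual}

Adding $\sum_{i,j}w_{ij}|R_{ij}|$ to the objective in \eqref{eq:qp} does not
change its minimizers, and gives
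\begin{equation}\label{eq:D}
D(Z,S)\equiv\sum_{i,j}w_{ij}\big(|R_{ij}|-S_{ij}R_{ij}\big)
+\frac12\sum_i a_i\|\bar u_i\|^2+\frac12\sum_j b_j\|\bar v_j\|^2 .
\end{equation}
This function is continuous in $(Z,S)$, because $\phi'$ is continuous and
$a_i,b_j>0$. For $S\in\C$, each of its terms is nonnegative. The first sum
measures how far $S$ is from the signs of the residuals. When it vanishes, the
other two are weighted squared norms of a gradient. This leads to the following
Proposition.

\begin{proposition}\label{pr:zero}
If $D(Z,S)=0$ for some $S\in\C$, then $Z$ is a critical point of $H$.
\end{proposition}

\subsection{Bounding the Decrease}

The next Proposition shows that $D$ also controls the progress of an iteration.

\begin{proposition}\label{pr:descent}
In Algorithm~\ref{alg}, $H(Z^{k+1})\le H(Z^k)-D(Z^k,S^k)$ for every $k$.
\end{proposition}

Its proof uses the two scalar inequalities behind the design of RMFNL: the
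tangent bound for a concave function, as in~\cite{candes,yao}, and
$|p^\top q|\le\frac12(\|p\|^2+\|q\|^2)$, as in~\cite{lin}.

\subsection{Convergence Analysis}

As $H$ is bounded below, Proposition~\ref{pr:descent} forces $D(Z^k,S^k)\to0$.
Proposition~\ref{pr:zero} then gives the main theorem of~\cite{yao}.

\begin{theorem}\label{thm:main}
For any $\lambda\ge0$ and any $Z^1$, every limit point of $\{Z^k\}$ is a critical
point of $H$.
\end{theorem}

Boundedness and sufficient decrease are prerequisites for the theorem
in~\cite{yao}. Here they are by-products, together with a rate.

\begin{corollary}\label{cor:rate}
Let $\Delta=H(Z^1)-|\Omega|\phi(0)$. Then $\min_{k\le K}D(Z^k,S^k)\le\Delta/K$.
If $\lambda>0$, then $\|Z^k\|^2\le2\Delta/\lambda$, so limit points exist, and
$H(Z^k)-H(Z^{k+1})\ge\frac\lambda2\|Z^{k+1}-Z^k\|^2$.
\end{corollary}

The condition $\lambda>0$ is also implicit in the boundedness argument
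of~\cite{yao}, which uses coercivity of $H$.

\section{Discussion}

Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

\subsection{Checking the Corrections}
\label{sec:check}

The step intended in~\cite{yao} minimizes a reweighted $\ell_1$ surrogate. For
increments $(P,Q)$ with rows $p_i,q_j$, this surrogate is, up to an additive
constant,
\[
F(P,Q)=\sum_{i,j}w_{ij}\big|R_{ij}-p_i^\top v_j-u_i^\top q_j\big|
+\sum_i\Big(\lambda u_i^\top p_i+\frac{a_i}2\|p_i\|^2\Big)
+\sum_j\Big(\lambda v_j^\top q_j+\frac{b_j}2\|q_j\|^2\Big).
\]

\begin{proposition}\label{pr:same}
The step $(\bar U,\bar V)$ of Algorithm~\ref{alg} is the unique minimizer of $F$.
\end{proposition}

Next, we show that none of the misprints in Remark~\ref{rem:misprints} can be
kept. Take $m=n=r=1$, $W=1$, $U^1=V^1=1$ and $\phi(\alpha)=\log(1+\alpha)$. With
or without the misprints, the first subproblem has the form
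\[
\min_{|x|\le\rho}\ \frac{(x-\lambda)^2}{\lambda+w}-cx ,
\]
where $w,\rho,c$ do not depend on $\lambda$. Both increments equal
$(x-\lambda)/(\lambda+w)$. If $c\ge0$ and we choose $\lambda=\rho$, the unique
solution is $x=\lambda$, and the iterates stay at $(1,1)$.
Table~\ref{tab:examples} covers all seven nonempty sets of misprints. In each
case, $H$ is smooth near $(1,1)$ and its gradient there is nonzero.

\begin{table}[ht]
\centering
\caption{Instances in which the misprinted formulas stall at a noncritical point.}
\label{tab:examples}
\medskip
\begin{tabular}{l|c|c|c|c|c}
\hline
misprints kept & $M$ & $w$ & $c$ & $\lambda=\rho$ &
$\partial H/\partial U$ at $(1,1)$\\ \hline
(a), with or without (c)         & 3 & $1/2$ & 3 or 2 & $1/2$ & $1/6$\\
(b), with or without (c)         & 3 & $1/3$ & 3 or 2 & $3$   & $8/3$\\
(a) and (b), with or without (c) & 3 & $1/2$ & 3 or 2 & $2$   & $5/3$\\
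(c) only                         & 0 & $1/2$ & 0      & $1/2$ & $1$\\ \hline
\end{tabular}
\end{table}

\subsection{Comparison with Existing Proofs}

The general theorem in~\cite{raz} has a short proof, but its hypotheses must be
verified for RMFNL. A complete argument along that route shows that
(i) the surrogate majorizes $H$;
(ii) the step recovered from \eqref{eq:qp} minimizes the surrogate;
(iii) each limit point minimizes its own surrogate; and
(iv) the surrogate and $H$ have equal directional derivatives, including where
residuals vanish.

Proposition~\ref{pr:descent} needs only the scalar inequalities of (i) and the
sign of one partial derivative. The primal--dual equivalence (ii) is not needed.
Step (iii) becomes the observation that a continuous function vanishes in the
limit. Step (iv) becomes the gradient of one smooth function, with no separate
case for zero residuals. The uniform bounds and the subdifferential calculations
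of~\cite{yao} are avoided as well.

\section{Conclusion}

In this paper, we proved the convergence theorem for RMFNL from the single
inequality $H(Z^{k+1})\le H(Z^k)-D(Z^k,S^k)$. The quantity $D$ is available from
the subproblem in every iteration, and it vanishes only at critical points. The
same inequality gives a rate for $D$ and, when $\lambda>0$, boundedness and
sufficient decrease.

\appendix

\section{Critical Points}
\label{app:clarke}

By Assumption~\ref{ass:phi}, $H$ is locally Lipschitz. As in~\cite{yao}, a point
$Z$ is {\em critical} when the Clarke subdifferential of $H$ at $Z$ contains
zero. By the definition of that subdifferential, this means that
\begin{equation}\label{eq:clarke}
\limsup_{Y\to Z,\ t\downarrow0}\frac{H(Y+tE)-H(Y)}{t}\ge0
\qquad\text{for every direction }E .
\end{equation}
We verify \eqref{eq:clarke} by touching $H$ from below with a smooth function.
This is a standard device (see \cite[Chapter~8]{rw}). It shows that zero is also
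a Fr\'echet subgradient.

\section{Proofs}
\label{app:proofs}

\subsection{Proposition~\ref{pr:zero}}

\begin{proof}
Every term in \eqref{eq:D} vanishes, so $S_{ij}R_{ij}=|R_{ij}|$ on $\Omega$ and
$(\bar U,\bar V)=0$. Extend $\phi$ to an increasing $C^1$ function on $\R$ by its
tangent line at $0$. For $Z'=(U',V')$, let
\[
G(Z')=\sum_{(i,j)\in\Omega}\phi\big(S_{ij}(M_{ij}-(u_i')^\top v_j')\big)
+\frac\lambda2\|Z'\|^2 .
\]
Then $G$ is $C^1$, $G\le H$ because $|S_{ij}|\le1$, and $G(Z)=H(Z)$. By
\eqref{eq:step}, its partial gradients at $Z$ are $-a_i\bar u_i=0$ and
$-b_j\bar v_j=0$. Hence
\[
H(Z+E)-H(Z)\ge G(Z+E)-G(Z)=o(\|E\|)\qquad\text{as }E\to0,
\]
and taking $Y=Z$ in \eqref{eq:clarke} shows that $Z$ is critical.
\end{proof}

\subsection{Proposition~\ref{pr:descent}}

\begin{proof}
Evaluate all quantities at $(Z^k,S^k)$, and let
$L_{ij}=R_{ij}-\bar u_i^\top v_j-u_i^\top\bar v_j$. Fix $(i,j)\in\Omega$. From
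\eqref{eq:step} and \eqref{eq:D}, $\partial D/\partial S_{ij}=-w_{ij}L_{ij}$.
Minimality over $S_{ij}\in[-1,1]$ therefore forces $S_{ij}=1$ if $L_{ij}>0$, and
$S_{ij}=-1$ if $L_{ij}<0$. Thus,
\begin{equation}\label{eq:sign}
|L_{ij}|=S_{ij}L_{ij}.
\end{equation}
The residual at $Z^{k+1}$ is $R^+_{ij}=L_{ij}-\bar u_i^\top\bar v_j$. By concavity
of $\phi$ and \eqref{eq:sign},
\[
\phi(|R^+_{ij}|)-\phi(|R_{ij}|)
\le w_{ij}\big(|R^+_{ij}|-|R_{ij}|\big)
\le w_{ij}\Big(S_{ij}L_{ij}+\tfrac12\|\bar u_i\|^2+\tfrac12\|\bar v_j\|^2
-|R_{ij}|\Big).
\]
Sum over $\Omega$, expand $L_{ij}$, and add the change in the regularizer. That
change is $\lambda u_i^\top\bar u_i+\frac\lambda2\|\bar u_i\|^2$ for row $i$ of
$U$, and similarly for $V$. We obtain
\begin{align*}
H(Z^{k+1})-H(Z^k)\le{}&-\sum_{i,j}w_{ij}\big(|R_{ij}|-S_{ij}R_{ij}\big)\\
&+\sum_i\Big(\frac{a_i}2\|\bar u_i\|^2
 -\bar u_i^\top\Big[\sum_j w_{ij}S_{ij}v_j-\lambda u_i\Big]\Big)\\
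&+\sum_j\Big(\frac{b_j}2\|\bar v_j\|^2
 -\bar v_j^\top\Big[\sum_i w_{ij}S_{ij}u_i-\lambda v_j\Big]\Big).
\end{align*}
By \eqref{eq:step}, the square brackets equal $a_i\bar u_i$ and $b_j\bar v_j$.
The right-hand side is therefore $-D(Z^k,S^k)$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
As $H\ge|\Omega|\phi(0)$ and $D\ge0$, summing Proposition~\ref{pr:descent} gives
\begin{equation}\label{eq:sum}
\sum_{k=1}^\infty D(Z^k,S^k)\le H(Z^1)-|\Omega|\phi(0),
\end{equation}
so $D(Z^k,S^k)\to0$. Let $Z^*$ be a limit point of $\{Z^k\}$. As $\C$ is compact,
a subsequence of $(Z^k,S^k)$ converges to $(Z^*,S^*)$ for some $S^*\in\C$. By
continuity $D(Z^*,S^*)=0$, and $Z^*$ is critical by Proposition~\ref{pr:zero}.
\end{proof}

\subsection{Corollary~\ref{cor:rate}}

\begin{proof}
The rate follows from \eqref{eq:sum}. As $H(Z^k)$ is nonincreasing,
$\frac\lambda2\|Z^k\|^2\le H(Z^k)-|\Omega|\phi(0)\le\Delta$. Finally,
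$a_i,b_j\ge\lambda$ gives $D(Z^k,S^k)\ge\frac\lambda2\|Z^{k+1}-Z^k\|^2$, and
Proposition~\ref{pr:descent} yields the last claim.
\end{proof}

\subsection{Proposition~\ref{pr:same}}

\begin{proof}
Let $S$ solve \eqref{eq:qp}. In the $(i,j)$th term of $F$, replace the absolute
value by $S_{ij}$ times its argument. This gives a strictly convex quadratic
$F_S\le F$ with partial gradients $a_i(p_i-\bar u_i)$ and $b_j(q_j-\bar v_j)$.
Its unique minimizer is $(\bar U,\bar V)$, where $F_S=F$ by \eqref{eq:sign}.
Hence $(\bar U,\bar V)$ is also the unique minimizer of $F$.
\end{proof}

\end{document}
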